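\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{A Counting Proof of Consistency for Upper Tail Dependence in Multilayer Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Upper tail dependence measures how often a hub in one layer of a network is also a hub in another. Han and Wang estimate it from the degrees of a multilayer inhomogeneous random graph, and derive consistency from limit theorems for large degrees. We give a short, self-contained proof. A Chernoff bound and a count of nodes show that the nodes of largest degree are, up to a negligible fraction, the nodes of largest weight. The empirical degree quantile never has to be approximated. The proof allows every tail index, every intermediate sequence and tied degrees. It covers the setting of the original argument and extends to all concave connection functions. Examples show that the theorem fails if the connection functions are unrestricted away from zero.
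\end{abstract}

\begin{highlights}
\item Prove consistency without tail empirical measures or quantile inversion.
\item Cover concave connection functions, including weights of infinite mean.
\item Show that the margins and connection functions cannot be left unrestricted.
\end{highlights}

\end{frontmatter}

\section{Introduction}

In a multilayer network, the same nodes interact in several ways, and it often matters whether the layers share their hubs. The multilayer inhomogeneous random graph (MIRG) of \cite{CWC} models this through a latent weight vector at each node. Han and Wang \cite{HW} estimate the upper tail dependence (UTD) of the weights by the overlap between the high-degree nodes of two layers. Their main result, Theorem~3.1, states that this estimator is consistent.

For independent observations, consistency of such estimators is classical \cite{SS}, but degrees are dependent. The proof in \cite{HW} handles this with two results of Bhattacharjee and Schulte \cite[Theorem~3.2 and Proposition~3.5]{BS}. The first compares exceedances of degrees and weights, using moment bounds and Karamata's theorem. The second gives convergence of the tail empirical measure of the degrees. That convergence is inverted to locate the empirical quantile, which is then exchanged for a deterministic threshold. Another route is the exact matching of top degree ranks with top weight ranks, obtained from exponential tail bounds in \cite[Theorem~1]{CWC2}. With $N$ nodes and tail index $\alpha$, however, it reaches only $o(N^{1/(4\alpha+1)}/\log^\alpha N)$ ranks, and it needs an extra condition on the weight quantiles.

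The proof given here uses none of these results. It rests on two observations.
\begin{enumerate}
\item Nodes whose weights lie on opposite sides of a thin band can be separated, with few errors, by some degree level.
\item If the band lies just above the weight quantile, then too few degrees exceed this level for the empirical quantile to be higher. The selected nodes therefore include almost all nodes of large weight, which leaves almost no room for others.
\end{enumerate}
The value of the separating level is irrelevant, so degrees need not be proportional to weights. Ties need no separate treatment, whereas \cite{HW} takes the number of selected nodes to equal its nominal value.

Some of the ingredients are borrowed. A thin band of weights is also discarded in \cite{BS}. Recovering most of a top-$k$ set from a gap in expected scores is familiar from ranking problems \cite{ShW}. The law of large numbers in our last step is the first step of the proof in \cite{HW}.

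Section~\ref{sec:model} sets up the model and Section~\ref{sec:theory} states the theorem. Section~\ref{sec:ex} explains why its hypotheses are needed, and Section~\ref{sec:conc} concludes. The proof is in the Appendix and does not use Section~\ref{sec:ex}.

\section{Model}\label{sec:model}

This section recalls the setting of \cite{HW}. We abbreviate ``with probability tending to one as $N\to\infty$'' to w.h.p., and we set $0/0=0$.

\subsection{Multilayer inhomogeneous random graph}

Let $\mathbf W_i=(W_{i1},\dots,W_{iL})$, $1\le i\le N$, be independent copies of a random vector $\mathbf W=(W_1,\dots,W_L)$ in $\mathbb R_+^L$, and put $T_l=\sum_{j=1}^N W_{jl}$. Given the weights, the edge counts $A_{ijl}=A_{jil}$, $i\le j$, are independent Poisson variables with means $g_l(W_{il}W_{jl}/T_l)$. The degree $D_{il}=\sum_j A_{ijl}$ is then conditionally Poisson with mean $\mu_l(W_{il})$, where
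\[
\mu_l(x)=\sum_{j=1}^N g_l(xW_{jl}/T_l).
\]
The connection functions $g_l:\mathbb R_+\to\mathbb R_+$ satisfy
\begin{equation}\label{eq:g}
g_l(0)=0,\qquad g_l(x)/x\to c_l\in(0,\infty)\quad\text{as }x\downarrow0.
\end{equation}
This follows from condition (C1) of \cite{CWC}, the paper to which \cite{HW} refers for the choice of $g_l$. The Norros--Reittu model \cite{NR} has $g_l(x)=x$.

\subsection{Multivariate regular variation}

The vector $\mathbf W$ is multivariate regularly varying (MRV) with index $\alpha>0$ if, for a scaling function $b\in RV_{1/\alpha}$, the measures $r\PP(\mathbf W/b(r)\in\cdot)$ converge in $\mathbb M(\mathbb R_+^L\setminus\{\mathbf 0\})$ to a limit $\nu$ as $r\to\infty$. Margin $l$ is nondegenerate if $\nu(\{\mathbf x:x_l>1\})>0$. Let $F_l$ be the distribution function of $W_l$ and $\bar F_l=1-F_l$. A nondegenerate margin has a regularly varying tail \cite{R}:
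\begin{equation}\label{eq:rv}
\lim_{y\to\infty}\bar F_l(ay)/\bar F_l(y)=a^{-\alpha_l},\qquad a>0,
\end{equation}
with $\alpha_l=\alpha$. We use no other consequence of MRV.

\subsection{Upper tail dependence}

The UTD coefficient of layers $s$ and $m$ is
\begin{equation}\label{eq:utd}
\lambda_U^{s,m}=\lim_{q\uparrow1}\PP\big(W_m>F_m^{-1}(q)\mid W_s>F_s^{-1}(q)\big).
\end{equation}
Let $t_N<N$ be an intermediate sequence, so that $t_N\to\infty$ and $t_N/N\to0$. Put $w_l=F_l^{-1}(1-t_N/N)$, and let $\hat u_l$ be the empirical $(1-t_N/N)$-quantile of the degrees in layer $l$. Equivalently,
\begin{equation}\label{eq:quantile}
\hat u_l=\min\big\{x:\ |\{i:D_{il}>x\}|\le t_N\big\}.
\end{equation}
Define the sets of nodes of large weight and of large degree by
\[
S_l=\{i:W_{il}>w_l\},\qquad \hat S_l=\{i:D_{il}>\hat u_l\}.
\]
The estimator of \cite{HW} is $\hat\lambda_{D(N)}^{s,m}=|\hat S_s\cap\hat S_m|/|\hat S_s|$.

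\section{Theoretical results}\label{sec:theory}

The statement in \cite{HW} leaves its requirements on the margins and on $g_l$ implicit. Its proof takes each layer to satisfy assumptions (A1)--(A4) of \cite{BS}. Some such requirement is unavoidable, since Section~\ref{sec:ex} shows that the conclusion can fail under MRV and (C1) alone. We ask that a layer satisfy \eqref{eq:rv} and \emph{any one} of the following conditions.
\begin{itemize}
\item[(G1)] The function $g_l$ is concave, for example linear.
\item[(G2)] Either $\alpha_l>2$, or $\alpha_l>1$ and $g_l(x)/x$ is bounded.
\item[(G3)] There are $\rho\in(0,1)$ and constants $B_k$ such that, for all $k,N\ge1$,
\[
\EE\big[\,|D_{1l}-c_lW_{1l}|^k\mid W_{1l}\big]\le B_k(1\vee W_{1l})^{k(1-\rho)}.
\]
\end{itemize}
Condition (G1) covers $x$, $x\wedge1$, $x/(1+x)$ and $1-e^{-x}$ for every tail index. Condition (G3) retains every case to which the argument in \cite{HW} applies. Indeed, (A1) is \eqref{eq:rv}. As used there, (A3) bounds the conditional bias of the degree by a multiple of $(1\vee W_{1l})^{1-\varrho}$ for some $\varrho>0$, and (A4) bounds its $k$th absolute central moment by a multiple of $(1\vee W_{1l})^{k/2}$. Together they give (G3) with $\rho=\min(\varrho,1/2)$.

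\begin{theorem}[Consistency of the UTD estimator]\label{thm:main}
Let $\mathbf W$ be MRV with index $\alpha>0$ and nondegenerate margins $s$ and $m$, or more generally let \eqref{eq:rv} hold for $l=s,m$ with $\alpha_s,\alpha_m>0$. Suppose that the two layers have UTD coefficient $\lambda_U^{s,m}$ and that each satisfies one of (G1)--(G3). Then, for every intermediate sequence $t_N$,
\[
\hat\lambda_{D(N)}^{s,m}\pto\lambda_U^{s,m}\qquad\text{as }N\to\infty.
\]
\end{theorem}

The proof, in \ref{app}, treats one layer at a time. It shows that \eqref{eq:rv} and any one of (G1)--(G3) imply
\begin{equation}\label{eq:sym}
|\hat S_l\triangle S_l|=o_p(t_N),
\end{equation}
where $\triangle$ is the symmetric difference. The copula form of the theorem \cite[Corollary~3.1]{HW} follows directly.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $C$ be a copula of $(W_s,W_m)$. Then
\[
\hat\lambda_{D(N)}^{s,m}\pto\lim_{q\uparrow1}\frac{1-2q+C(q,q)}{1-q}.
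\]
For the Gumbel copula with parameter $\theta\ge1$, the limit is $2-2^{1/\theta}$.
\end{corollary}

To see this, note that $F_l(F_l^{-1}(q))=q+o(1-q)$ by \eqref{eq:rv}. Since copulas are Lipschitz, the displayed limit equals \eqref{eq:utd}. In the Gumbel case, $C(q,q)=q^{2^{1/\theta}}$.

\section{Examples of inconsistency}\label{sec:ex}

Throughout this section, $L=2$, $\PP(W_1>y)=y^{-\alpha}$ for $y\ge1$, and $g_1(x)=x$. The weight $W_2$ is a strictly increasing function of $W_1$, so $\lambda_U^{1,2}=1$. In each example $\mathbf W$ is MRV, and $g_2(x)=x$ near zero, so (C1) holds. Applying \eqref{eq:sym} to the first layer gives
\begin{equation}\label{eq:loss}
1-\hat\lambda_{D(N)}^{1,2}=|S_1\setminus\hat S_2|/t_N+o_p(1).
\end{equation}

\subsection{A degenerate margin}

Take $W_2=1-1/W_1$ and $g_2(x)=x$. Given the weights, each node has degree zero in the second layer with probability at least $1/e$, and then it is not in $\hat S_2$. Hence $|S_1\setminus\hat S_2|/t_N$ has mean at least $1/e$. It is also bounded in $L^2$, so it does not tend to zero in probability.

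\subsection{Irregular connection functions}

Take $W_2=W_1$, and write $w=w_1$, $T=T_1$ and $W^*=\max_jW_{j1}$. Consider
\[
I=\{i:w/9<W_{i1}\le w/3\},\qquad J=\{i:w<W_{i1}\le2w\}.
\]
By \eqref{eq:count}, $|J|/t_N\pto1-2^{-\alpha}$ and $|I|/t_N\pto9^\alpha-3^\alpha$, which exceeds $1$ for $\alpha\ge1/2$. Along a subsequence, we construct weight events $E_N$, with probability bounded away from zero, on which
\begin{equation}\label{eq:swap}
\mu_2(W_{i2})\ge3N\ \text{ for }i\in I,\qquad \mu_2(W_{i2})\le2.6N\ \text{ for }i\in J.
\end{equation}
On $E_N$, apart from an event of vanishing probability, \eqref{eq:chernoff} and a union bound put all second-layer degrees in $I$ above $2.8N$ and all those in $J$ below it. Since $|I|>t_N$, this gives $\hat u_2>2.8N$ and $J\subseteq S_1\setminus\hat S_2$. By \eqref{eq:loss}, the estimator is inconsistent.

\emph{Infinite mean, with $g_2(x)/x$ bounded.} Let $\alpha=1/2$. Set $g_2(x)=30x$ on the intervals $[100^k/10,100^k/2]$, $k\ge1$, and $g_2(x)=x$ elsewhere. Take $N=100^k$ and $t_N=\sqrt N$, so that $w=N$, and let $E_N=\{W^*\ge0.99T\}$. Since $\EE[W_1\wedge y]\le2\sqrt y$, Markov's inequality for the truncated sum gives $\PP(T>16N^2)\le1/2$. Thus the $N$ disjoint events $\{W_{j1}>1600N^2,\ T-W_{j1}\le16N^2\}$ show that $\PP(E_N)\ge1/80$. On $E_N$, the heaviest node contributes at least $3N$ to each mean in $I$. It contributes at most $2N$ to each mean in $J$, and the other nodes add at most $30\cdot2N\cdot0.01$. This proves \eqref{eq:swap}.

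\emph{Finite mean, with $g_2(x)/x$ unbounded.} Let $\alpha=3/2$, $N_k=2^{4^k}$ and $z_k=N_k^{1/6}/3$. Set $g_2(x)=N_kx$ on $[z_k/10,z_k/2]$, $k\ge2$, and $g_2(x)=x$ elsewhere. Take $N=N_k$ and $t_N=N^{1/4}$, so that $w=\sqrt N$. Let $E_N$ be the event that $W^*/N^{2/3}\in[1,1.1]$, all other weights are at most $N^{2/3}/30$, and $|3N/T-1|\le0.1$. As $\EE W_1=3$, its probability tends to $(1-1.1^{-3/2})\exp(-30^{3/2})>0$. On $E_N$, a node $i\in I$ has $W_{i1}W^*/T\in[z_k/10,z_k/2]$, so its mean is at least $Nz_k/10$. For $i\in J$, no argument $W_{i1}W_{j1}/T$ lies in that interval or a later one, so its mean is at most $2wN_{k-1}=2N^{3/4}$. This proves \eqref{eq:swap} for large $k$.

\section{Concluding remarks}\label{sec:conc}

The UTD estimator is consistent because, in each layer separately, the degrees identify almost all nodes of large weight. The proof uses only the conditional law of one degree at a time. Its Chernoff bound also holds for sums of independent Bernoulli variables, so Theorem~\ref{thm:main} applies to the single-edge layers of \cite{CWC} as well. In particular, it covers Chung--Lu layers for every $\alpha>0$, although (A3) fails for them \cite{BS}. Conditions (G1)--(G3) are sufficient, and we do not characterize all connection functions for which consistency holds.

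\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proof of the theorem in Section 3}\label{app}

Until Step~3 we work in a single layer and drop its index. Thus $W_1,\dots,W_N$ now denote the weights in that layer. Write $t=t_N$ and $S(a)=\{i:W_i>aw\}$, so that $S=S(1)$.

\subsection{Elementary facts on weights and degrees}

We have $w\to\infty$ and $\bar F(w)\le t/N\le\bar F(rw)$ for every $r\in(0,1)$. Hence \eqref{eq:rv} gives $N\bar F(aw)/t\to a^{-\alpha}$ for $a>0$. The variance of a binomial count is at most its mean, so Chebyshev's inequality yields
\begin{equation}\label{eq:count}
|S(a)|/t\pto a^{-\alpha}.
\end{equation}
Iterating $\bar F(2y)\ge2^{-\alpha-1/2}\bar F(y)$, which holds for large $y$, shows that eventually
\begin{equation}\label{eq:poly}
N/t\le1/\bar F(w)\le w^{\alpha+1}.
\end{equation}
Finally, if $X$ is Poisson with mean $\mu$ and $x>0$, the Chernoff bound gives
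\begin{equation}\label{eq:chernoff}
e^{-(\sqrt x-\sqrt\mu)^2}\ge
\begin{cases}\PP(X\ge x),&x\ge\mu,\\ \PP(X\le x),&x\le\mu.\end{cases}
\end{equation}
This is trivial for $\mu=0$. Otherwise put $z=\sqrt{x/\mu}$. In either case the probability is at most $\EE z^{X-x}\le e^{\mu(z-1)+x(1/z-1)}$, which is the left side.

\subsection{Proof of Theorem \ref{thm:main}}

Fix $a>1$. Call node $i$ \emph{light} if $W_i\le aw$ and \emph{heavy} if $W_i>a^2w$. By \eqref{eq:count}, both kinds exist w.h.p. The argument has three steps.

\medskip\noindent\textbf{Step 1:} \emph{There is a level $x_N$, possibly random, such that $H=\{i:D_i>x_N\}$ contains $o_p(t)$ light nodes and omits $o_p(t)$ heavy nodes.}

Call these two types of nodes \emph{misplaced}. Under (G1) or (G2), the conditional means have a gap:
\begin{equation}\label{eq:gap}
\Delta:=\min_{i\text{ heavy}}\sqrt{\mu(W_i)}-\max_{i\text{ light}}\sqrt{\mu(W_i)}
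\ \ge\ 2\sqrt{(\alpha+2)\log w}\quad\text{w.h.p.}
\end{equation}
For linear $g$ this is immediate, because $\mu(x)=cx$ and so $\Delta\ge(a-\sqrt a)\sqrt{cw}$. Nonlinear $g$ is treated in \ref{app:gap}. Let $\sqrt{x_N}$ be midway between the minimum and the maximum in \eqref{eq:gap}. Given weights for which that inequality holds, \eqref{eq:chernoff} shows that each node is misplaced with probability at most $e^{-\Delta^2/4}\le w^{-\alpha-2}$.

Under (G3), take $x_N=c(a+a^2)w/2$. A misplaced node then has $|D_i-cW_i|\ge c\frac{a-1}{2a}(W_i\vee w)$. By Markov's inequality given $W_i$, with a moment of order $k\ge(\alpha+2)/\rho$, this again has probability $O(w^{-\alpha-2})$.

In both cases, \eqref{eq:poly} bounds the (conditional) expected number of misplaced nodes by $O(t/w)$. Their number is therefore $o_p(t)$.

\medskip\noindent\textbf{Step 2:} \emph{The set $\hat S$ satisfies $|\hat S\triangle S|=o_p(t)$.}

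By Step~1 and \eqref{eq:count},
\[
|H|\le|S(a)|+o_p(t)=(a^{-\alpha}+o_p(1))\,t.
\]
So w.h.p.\ $|H|\le t$, and then \eqref{eq:quantile} gives $\hat u\le x_N$ and hence $H\subseteq\hat S$. Thus $\hat S$ contains all but $o_p(t)$ of the heavy nodes. These all belong to $S$, so $|\hat S\cap S|\ge(a^{-2\alpha}+o_p(1))t$. Also $|\hat S|\le t$ by \eqref{eq:quantile}, with or without ties. Therefore
\[
|\hat S\triangle S|=|\hat S|+|S|-2|\hat S\cap S|\le\big(2-2a^{-2\alpha}+o_p(1)\big)\,t.
\]
The left side does not involve $a$, which may be taken arbitrarily close to $1$.

\medskip\noindent\textbf{Step 3:} \emph{The estimator converges.}

The count $|S_s\cap S_m|$ is binomial, and by \eqref{eq:utd} its mean is
\[
N\bar F_s(w_s)\,\PP(W_{1m}>w_m\mid W_{1s}>w_s)=(\lambda_U^{s,m}+o(1))\,t.
\]
Chebyshev's inequality gives $|S_s\cap S_m|/t\pto\lambda_U^{s,m}$. Applying Step~2 to both layers,
\[
\hat\lambda_{D(N)}^{s,m}=\frac{|\hat S_s\cap\hat S_m|}{|\hat S_s|}
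=\frac{|S_s\cap S_m|+o_p(t)}{t+o_p(t)}\pto\lambda_U^{s,m}.\qquad\square
\]

\subsection{The gap for nonlinear connection functions}\label{app:gap}

The proof above is already complete for linear $g$ and under (G3), and hence in the setting of the original argument. To obtain the additional cases, we verify \eqref{eq:gap}, which concerns the weights alone.

\medskip\noindent\textbf{Condition (G2).} We make the linearization in \cite[Section~1.2]{CWC} uniform over the nodes. Write $g(y)=y(c+h(y))$ with $h(0)=0$, so that $h(y)\to0$ as $y\downarrow0$. Then
\[
\mu(W_i)=(c+r_i)W_i,\qquad r_i=\sum_j\frac{W_j}{T}\,h(W_iW_j/T).
\]
It suffices to show $\max_i|r_i|\pto0$, since then $\Delta\ge(a-\sqrt a+o_p(1))\sqrt{cw}$. Let $W^*=\max_jW_j$. If $\alpha>2$, then $\EE W_1^2<\infty$, so $(W^*)^2/T\pto0$ and the claim follows. Otherwise $h$ is bounded and $\EE W_1<\infty$, so $W^*/T\pto0$. For every $M>0$,
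\begin{align*}
\max_i|r_i|&\le\sup_{y\le MW^*/T}|h(y)|+\frac{\|h\|_\infty}{T}\sum_jW_j\mathbf 1_{\{W_j>M\}}\\
&\pto\|h\|_\infty\frac{\EE[W_1\mathbf 1_{\{W_1>M\}}]}{\EE W_1},
\end{align*}
and the limit vanishes as $M\to\infty$.

\medskip\noindent\textbf{Condition (G1).} A nonnegative concave function on $\mathbb R_+$ is nondecreasing, and $g$ is continuous by \eqref{eq:g}. So $f=\sqrt\mu$ is concave and nondecreasing. Fix $\epsilon>0$. We claim that there is a constant $K>1$ such that, with probability at least $1-\epsilon-o(1)$,
\begin{equation}\label{eq:double}
f(Kx)\ge2f(x)\qquad\text{for all }0<x\le a^2w.
\end{equation}
Suppose that this holds and that $T>0$, which is true w.h.p. Concavity gives $\mu(1)\ge\sum_jg(1)W_j/T=g(1)>0$. Comparing slopes of $f$, and then iterating \eqref{eq:double} from $x=1$, we get
\begin{align*}
\Delta\ge f(a^2w)-f(aw)&\ge\frac{a-1}{Ka}\big(f(Ka^2w)-f(a^2w)\big)\\
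&\ge\frac{a-1}{Ka}f(a^2w)\ge\frac{a-1}{Ka}\sqrt{g(1)}\;2^{\lfloor\log_Kw\rfloor}.
\end{align*}
This grows like a positive power of $w$. As $\epsilon$ is arbitrary, \eqref{eq:gap} follows.

To prove the claim, let $n(y)=|\{j:W_j>y\}|$. We use the classical linear bounds on an empirical distribution function \cite{SW}: there is a constant $M$ such that, for each $N$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:linear}
n(y)/M\le N\bar F(y)\le Mn(y)\qquad\text{whenever }n(y)\ge1.
\end{equation}
Here is a proof. Write $W_j=F^{-1}(1-U_j)$ with independent uniform $U_j$, and set $U_{(N+1)}=1$. If $n(y)=k\ge1$, then $U_{(k)}<\bar F(y)\le U_{(k+1)}$. The order statistics $U_{(k)}$ can be realized jointly as $\Gamma_k/\Gamma_{N+1}$, where the $\Gamma_k$ are partial sums of independent standard exponentials. By the strong law, $R=\sup_k(\Gamma_k/k)/\inf_k(\Gamma_k/k)$ is almost surely finite. The bounds hold with $2R$ in place of $M$, so it suffices to choose $M$ with $\PP(2R>M)\le\epsilon$.

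Now choose $K>8$ with $K^\alpha>8M^2$. By \eqref{eq:rv}, there is $y_0$ with $\bar F(y/K)\ge8M^2\bar F(y)$ for $y\ge y_0$. On the event \eqref{eq:linear}, it follows that $n(y/K)\ge8n(y)$ for all $y\ge y_0$. Split
\[
\mu(x)=\int_0^\infty n(vT/x)\,dg(v)
=\sum_jg\Big(\frac{x(W_j\wedge y_0)}{T}\Big)+\int_{xy_0/T}^\infty n(vT/x)\,dg(v).
\]
By the first equality with $Kx$ in place of $x$, $\mu(Kx)$ is at least eight times the last integral. For $x\le a^2w$, all arguments of $g$ in the sum are at most $a^2y_0/|S|\pto0$, because $T\ge w|S|$. By \eqref{eq:g}, $g(Kv)\ge8g(v)$ for all small $v$. Since $g$ is nondecreasing, w.h.p.\ $\mu(Kx)$ is also at least eight times the sum, for all such $x$. Averaging the two bounds gives $\mu(Kx)\ge4\mu(x)$, which is \eqref{eq:double}. \hfill$\square$

\end{document}
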